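# Balancing is not optimal for ex-ante online matching on the stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherifa, Calauzènes and Perchet derived fluid limits for two matching policies on the sparse stochastic block model, Myopic and Ex-ante Balance. Both are *ex-ante*: they route an arrival to one offline class before seeing its edges. We measure how far such policies are from the best ex-ante policy when the classes are large.

There are instances with identical offline classes and two online classes where a pipeline matches almost every offline node. On these instances, a policy that keeps the classes balanced obtains at most 0.861 of the optimum, and any fixed routing at most 0.888. Conversely, on every instance, a fixed routing computed by linear programming obtains $1-e^{1-e}\approx0.8206$ of the optimum.

Measured in arrivals, our bounds are tight. In the worst case, the best fixed routing needs a horizon $\ln\ln(1/\varepsilon)\pm O(1)$ times longer to reach a fraction $1-\varepsilon$ of the optimum. With $D$ online classes, the worst-case factor needed to equal the optimum is exactly $D$. Finally, when the number of classes is part of the input, the optimum is NP-hard to approximate within some constant factor, even in the fluid limit.

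## Introduction

A platform often has to forward a request to one pool of providers before it learns whether anyone in that pool can serve it. Cherifa, Calauzènes and Perchet [3] study such decisions on the sparse bipartite stochastic block model (SBM). Their two main policies are the following.

- **Myopic** draws the offline class from a fixed distribution that depends on the class of the arrival.
- **Ex-ante Balance**, called Balance below, picks the offline class most likely to contain a free neighbor.

They determine the limiting matching size of both policies, and they use Balance as the benchmark for learning. They do not compare either policy with the best one that has the same information.

One might expect little room for improvement. In classical resource allocation with large capacities, a fixed routing is asymptotically optimal [5]. When the offline classes are identical, choosing the one with the most free nodes also seems clearly right.

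Both expectations fail, because the order in which a class is served matters. An arrival with few edges is useful only while the class has many free nodes. An arrival with many edges remains useful until the class is almost empty. Each class should therefore receive the poorly connected arrivals first. All kinds of arrivals come at all times, so this requires keeping different classes at different stages of depletion, as on an assembly line.

Our benchmark is the best ex-ante policy with $T$ arrivals and known parameters, in the limit of large classes. We prove the following.

- **A better Myopic.** With $\kappa T$ arrivals, one fixed routing obtains a fraction $1-e^{1-e^\kappa}$ of the benchmark. With $DT$ arrivals it obtains all of it (Theorem 1).
- **Limits of fixed and balanced policies.**
  - With $T$ arrivals, their ratios can be below 0.888 and 0.861 respectively (Theorem 2).
  - The factor $D$ is optimal, and the factor $\ln\ln(1/\varepsilon)$ implied by Theorem 1 is optimal up to an additive constant. For policies that change their routing at most $k-1$ times, these lower bounds hold after division by $k$ (Theorem 3).
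- **A limit for all efficient policies.** When the number of classes is part of the input, no polynomial-time policy comes arbitrarily close to the benchmark unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 4).

### Related works

The model and the two policies come from [3], which extends the Erdős–Rényi analysis of Mastin and Jaillet [11]. Brandenberger et al. [1] show that several heuristics are suboptimal on the SBM when the edges are seen before the decision. Committing before the outcome is known also features in matching with stochastic rewards [12] and in stochastic depletion problems [2].

The constant $1-e^{1-e}$ and the drift $x(1+\ln(1/x))$ in our proof of Theorem 1 appear in the impossibility result of Chierichetti et al. [4]. Dütting, Feldman and Molina [6] proved that this constant is the optimal ratio against the offline optimum for known i.i.d. arrivals with visible edges. Their scheduling argument covers general convex rate regions and uses an adaptive policy. Theorem 1 concerns a routing that never changes, and its benchmark is the best ex-ante policy.

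Approximating the best online policy is known to be hard for a fixed arrival order [13] and, by Teng and Yang [14], for i.i.d. arrivals. Our reduction has the same outline as that of [14]: two offline objects per variable, a frequent type that chooses between them, and rare types that test the choice. There the choice is binary because a node is indivisible. Our classes are divisible and our limit is deterministic, so the choice is encoded in the order of service instead.

We also use several classical tools: the differential equation method [16], linear programs over state–action frequencies [15], flow-shop pipelines [9], and the triangular instance of [8, 10].

## 1 Model

An instance consists of sizes $b_c>0$, rates $\lambda_d>0$ and affinities $a_{c,d}\ge0$, not all zero, for $c\in[C]$ and $d\in[D]$. Put
$$\alpha=\sum_d\lambda_d,\qquad \nu(d)=\lambda_d/\alpha,\qquad \bar a=\max_{c,d}a_{c,d}.$$

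At scale $N\ge2\bar a$, offline class $c$ has $\lfloor Nb_c\rfloor$ nodes. The classes $d(t)$ of the arrivals are i.i.d. with law $\nu$. Each edge is present independently with probability $a_{c,d}/N$. The horizon is $T=\alpha N$, and numbers of arrivals are rounded down. The normalization $\sum_cb_c=1$ of [3] is recovered by replacing $(N,b,\lambda,a)$ with $(SN,b/S,\lambda/S,Sa)$, where $S=\sum_cb_c$.

A *routing* is a matrix $Q\ge0$ with $\sum_cQ(c,d)\le\nu(d)$ for all $d$. An *ex-ante policy* chooses a routing $Q_t$ from the past and its own randomness. Arrival $t$ is then sent to class $c$ with probability $Q_t(c,d(t))/\nu(d(t))$, and it is matched if it has a free neighbor there. This covers every rule that sees the class of the arrival but not its edges. Policies may depend on the instance, on $N$ and on the number of arrivals.

Let $X_c(t)$ be the number of free nodes of class $c$ after $t$ arrivals, and let $M^\pi(t)$ be the matching size under policy $\pi$. Define
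$$\mathrm{OPT}_N=\sup_\pi\mathbb E\,M^\pi(T),\qquad \rho_\kappa(\pi)=\limsup_{N\to\infty}\frac{\mathbb E\,M^\pi(\kappa T)}{\mathrm{OPT}_N}.$$

We consider the following policies.

- Myopic$(Q)$ uses $Q_t=Q$ throughout. In [3], $Q$ is a transport plan $Q^*$ with marginals $b$ and $\nu$.
- Balance picks a class maximizing $\sum_d\nu(d)\big(1-(1-a_{c,d}/N)^{X_c}\big)$.
- Balance$^+$ is the variant that uses the class of the arrival. It maximizes $1-(1-a_{c,d(t)}/N)^{X_c}$.

A *control* is a piecewise constant function $s\mapsto u(s)\in\mathbb R_+^{C\times D}$ with $\sum_cu_{c,d}(s)\le\lambda_d$. Its trajectory solves
$$\dot x_c=-\sum_du_{c,d}(s)f_{c,d}(x_c),\qquad x_c(0)=b_c,\qquad f_{c,d}(x)=1-e^{-a_{c,d}x}.\tag{1}$$
Its value is $J(u)=\sum_c(b_c-x_c(1))$, and the *fluid optimum* is $V=\sup_uJ(u)$. Appendix A shows that $\mathrm{OPT}_N/N\to V$.

## 2 Fixed routings and balanced policies

### 2.1 A warm-up: the original policies

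Simple examples show that the two policies of [3] have no constant guarantee. Balance$^+$ can need a horizon about $\ln(1/\varepsilon)$ times longer to reach the ratio $1-\varepsilon$.

**Proposition 1.** Fix $\kappa>0$. The infimum of $\rho_\kappa$ over all instances is $0$ for Myopic$(Q^*)$ and for Balance. It is at most $1-e^{-\kappa}$ for Balance$^+$.

### 2.2 Myopic with a better routing

The following program chooses how much traffic $q_{c,d,j}$ of class $d$ is sent to class $c$ while that class has $j$ free nodes, for $1\le j\le\lceil Nb_c\rceil$:
$$\max_{q\ge0}\sum_{c,d,j}q_{c,d,j}f_{c,d}(j/N)\quad\text{s.t.}\quad\sum_dq_{c,d,j}f_{c,d}(j/N)\le\frac1N\ \ \forall c,j,\qquad\sum_{c,j}q_{c,d,j}\le\lambda_d\ \ \forall d.\tag{2}$$

> **Algorithm 1: LP-Myopic**
> 1. Solve (2).
> 2. Set $Q(c,d)=\alpha^{-1}\sum_jq_{c,d,j}$.
> 3. Run Myopic$(Q)$.

**Theorem 1.** On every fixed instance and for every $\kappa>0$, LP-Myopic satisfies
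$$\mathbb E\,M(\kappa T)\ge\big(1-e^{1-e^\kappa}\big)\mathrm{OPT}_N-o(N),\qquad\mathbb E\,M(DT)\ge\mathrm{OPT}_N-o(N).$$
In particular, $\kappa=\ln(1+\ln(1/\varepsilon))$ suffices for the ratio $1-\varepsilon$.

### 2.3 Pipelines beat balancing

Call an instance *symmetric* if $b_c=1$ and $a_{c,d}=a_d>0$ for all $c,d$. Our lower bounds use symmetric instances and apply to two families of policies.

- A policy has *$k$ phases* if, on every run, $Q_t$ changes at most $k-1$ times. The changes may depend on the past. Every Myopic$(Q)$ has one phase.
- A policy is *balanced* if $\mathbb E\max_t\max_{c,c'}|X_c(t)-X_{c'}(t)|=o(N)$.

On a symmetric instance, any rule that picks a class with the most free nodes is balanced. This includes Balance and Balance$^+$. A policy is also balanced if it is invariant under relabeling of the offline classes and $(X_c/N)_c$ converges uniformly in probability to a deterministic path, since the coordinates of that path must agree. Our bounds thus cover every label-invariant policy with a deterministic fluid limit.

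**Chain instances.** Choose $C$, affinities $a_1,\dots,a_D>0$ and levels $1=y_0>y_1>\dots>y_D>0$. With $f_d(x)=1-e^{-a_dx}$, put
$$q_d=\int_{y_d}^{y_{d-1}}\frac{dx}{f_d(x)},\qquad\lambda_d=(C+D-1)\,q_d.\tag{3}$$
Here $q_d$ is the amount of class-$d$ traffic that takes one offline class from level $y_{d-1}$ to level $y_d$.

> **Algorithm 2: Pipeline**
> 1. Cut the horizon into $C+D-1$ equal slots.
> 2. In slot $i$, send arrivals of class $d$ to offline class $i-d+1$, if it exists.

Under this control, each offline class receives the amounts $q_1,\dots,q_D$ in order and ends at level $y_D$. Hence
$$V\ge C(1-y_D).\tag{4}$$

**Theorem 2.** For every $\varepsilon>0$ there is a symmetric instance with $D=2$ and $V\ge(1-\varepsilon)C$ on which

- every balanced policy has $\rho_1\le\frac12+\frac1{4\ln2}+\varepsilon$, where $\frac12+\frac1{4\ln2}\approx0.8607$;
- every one-phase policy has $\rho_1\le1-\frac{1-\ln2}{e}+\varepsilon$, where $1-\frac{1-\ln2}{e}\approx0.8871$.

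This also affects the learning problem of [3]. On these instances, an algorithm whose expected matching size is within $o(N)$ of that of Balance has linear regret against the best ex-ante policy.

Longer chains show that the numbers of arrivals in Theorem 1 cannot be improved.

**Theorem 3.** Let $k\ge1$. Both statements hold for all $k$-phase policies and, with $k=1$, for all balanced policies.

**(a)** For every $D$ and every $\kappa<D/k$, there are $\gamma>0$ and a symmetric instance with $D$ online classes on which $\rho_\kappa\le1-\gamma$.

**(b)** For every $\varepsilon\in(0,1/e)$, there is a symmetric instance with $D=\lfloor\ln(1/\varepsilon)\rfloor$ and $C=D^2$ on which
$$\rho_\kappa\ge1-\varepsilon\quad\Longrightarrow\quad\kappa\ge\frac{\ln\ln(1/\varepsilon)-7}{k}.$$

In particular, no constant multiple of the horizon lets Balance catch up with Pipeline on all symmetric instances. We have not optimized the constant 7.

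## 3 General policies

On the instances of Theorem 2, a simple explicit policy is nearly optimal. In general, the order of service can encode a satisfiability problem.

**Theorem 4.** There are constants $\gamma,c_0>0$ and a finite set $\Lambda$ of rationals with the following property. Consider instances with $b_c=1$ and all $\lambda_d,a_{c,d}\in\Lambda$, where $C$ and $D$ are part of the input.

- It is NP-hard to compute a number in $[(1-\gamma)V,V]$.
- Fix any polynomial scale $N=N(C)\ge c_0C$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time ex-ante policy achieves $(1-\gamma)\mathrm{OPT}_N$ in expectation on all these instances.

## 4 Conclusion

Among ex-ante policies, both fixing the routing and balancing the classes can lose a constant fraction of the matching, even when the offline classes are identical. For fixed routings we determined the worst-case cost in arrivals: a factor $D$ to equal the optimum, and $\ln\ln(1/\varepsilon)\pm O(1)$ to come within $\varepsilon$ of it.

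We did not determine the exact worst-case ratio of the best fixed routing at equal horizons, which lies between 0.8206 and 0.8872. The best ratio attainable in polynomial time is also open.

## References

[1] A. Brandenberger, B. Chin, N. S. Sheffield, D. Shyamal. Matching algorithms in the sparse stochastic block model. AofA, 2024.

[2] C. W. Chan, V. F. Farias. Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems. arXiv:0801.3695.

[3] M. Cherifa, C. Calauzènes, V. Perchet. Online matching on stochastic block model. arXiv:2506.04921.

[4] F. Chierichetti, M. Giacchini, A. Panconesi, A. Vattani. A new impossibility result for online bipartite matching problems. arXiv:2504.14251.

[5] N. R. Devanur, K. Jain, B. Sivan, C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. J. ACM, 2019.

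[6] P. Dütting, M. Feldman, M. Molina. Optimal online stochastic matching. arXiv:2610.19866.

[7] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[8] G. Goel, A. Mehta. Online budgeted matching in random input models with applications to Adwords. SODA, 2008.

[9] S. M. Johnson. Optimal two- and three-stage production schedules with setup times included. Naval Research Logistics Quarterly, 1954.

[10] R. M. Karp, U. V. Vazirani, V. V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

[11] A. Mastin, P. Jaillet. Greedy online bipartite matching on random graphs. arXiv:1307.2536.

[12] A. Mehta, D. Panigrahi. Online matching with stochastic rewards. FOCS, 2012.

[13] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC, 2021.

[14] Y. Teng, Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157.

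[15] P. Whittle. Restless bandits: activity allocation in a changing world. J. Applied Probability, 1988.

[16] N. C. Wormald. Differential equations for random processes and random graphs. Annals of Applied Probability, 1995.

## A Fluid approximation

A general policy need not have a deterministic limit. We therefore compare each run with the trajectory of its *realized control*, defined by $u(s)=\alpha Q_t$ on $[(t-1)/T,t/T)$. The last value is extended up to time $\kappa$. Write
$$g_c(s,x)=\sum_du_{c,d}(s)f_{c,d}(x).$$
For $x\ge0$, this is nondecreasing in $x$ and lies in $[0,\alpha]$.

**Lemma 1.** If $y\ge0$ satisfies $y(s)=b_c-\int_0^sg_c(r,y(r))\,dr+\xi(s)$, then $\sup|y-x_c|\le2\sup|\xi|$.

*Proof.* We have $y-x_c=\xi-I$, where $I(s)=\int_0^s\big(g_c(r,y)-g_c(r,x_c)\big)dr$. Wherever $I>\sup|\xi|$, we have $y<x_c$, so the integrand is nonpositive. Since $I(0)=0$, this gives $I\le\sup|\xi|$. Likewise $I\ge-\sup|\xi|$. ∎

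**Lemma 2.** For any policy, the trajectory $x$ of its realized control satisfies
$$\mathbb E\sup_{s\le\kappa}\Big|\frac{X_c(\lfloor sT\rfloor)}N-x_c(s)\Big|\le\mathrm{err}_N:=2\sqrt{\frac{\kappa\alpha}N}+\frac{4+2\kappa\alpha\bar a}N.$$

*Proof.* Given the past, arrival $t$ is matched in class $c$ with probability
$$\sum_dQ_t(c,d)\big(1-(1-a_{c,d}/N)^{X_c(t-1)}\big).$$
For $p\le1/2$, the inequality $1-p\ge e^{-p-p^2}$ gives $0\le e^{-pj}-(1-p)^j\le p^2je^{-pj}\le p$. So this probability is within $\bar a/N$ of $\sum_dQ_t(c,d)f_{c,d}(X_c(t-1)/N)$.

Lemma 1 therefore applies to $y(s)=X_c(\lfloor sT\rfloor)/N$, with
$$N\sup|\xi|\le\max_t|H_t|+2+\kappa\alpha\bar a.$$
Here $H$ is the martingale of centered match indicators. The term 2 covers the rounding of $Nb_c$ and one incomplete step. The increments of $H$ have variance at most $1/4$, so Doob's inequality gives $\mathbb E\max_t|H_t|\le\sqrt{\kappa\alpha N}$. ∎

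Conversely, let $u$ be a right-continuous control on $[0,1]$ with $k$ pieces, and play $Q_t=u((t-1)/T)/\alpha$. The realized control differs from $u$ on a set of measure at most $k/T$. By Lemma 1, the two trajectories differ by at most $2k/N$. Together with Lemma 2 for $\kappa=1$, this gives
$$J(u)-C\Big(\mathrm{err}_N+\frac{2k}N\Big)\le\frac{\mathrm{OPT}_N}N\le V+C\,\mathrm{err}_N.\tag{5}$$
In particular, $\mathrm{OPT}_N/N\to V$.

## B Myopic and Balance

### B.1 Proof of Proposition 1

Write $f(x)=1-e^{-x}$.

**Myopic$(Q^*)$.** Take $D=1$, rate $\lambda$, sizes $(\eta,1-\eta)$ and affinities $(1,0)$. The marginal constraints send only a fraction $\eta$ of the traffic to class 1. The policy thus matches a mass of at most $\kappa\eta\lambda f(\eta)$, while $V\ge\lambda f(\eta-\lambda)$. Let $\lambda\to0$ and then $\eta\to0$.

**Balance.** Take $D=C$, $b_c=1$, $\lambda_d=\lambda$ and $a_{c,d}=\mathbf 1\{c=d\}$. The chosen class does not depend on $d(t)$, so $\sum_cu_{c,c}=\lambda$. The matched mass is at most $\kappa\lambda f(1)$, while $V\ge C\lambda f(1-\lambda)$. Let $\lambda\to0$ and then $C\to\infty$.

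**Balance$^+$.** Take $D=C$, $b_c=\lambda_d=1$ and $a_{c,d}=\eta^{-2(C-c+1)}\mathbf 1\{c\le d\}$, with $\eta<1$. For $x\ge\eta$ we have $f_{c,c}(x)\ge1-e^{-1/\eta}\ge1-\eta$. Sending class $d$ to class $d$ therefore gives $V\ge C(1-\eta)$.

Balance$^+$ makes a match in class $c$ only if $X_{c'}\le\eta N$ for all $c'<c$. Let $h_t$ be the largest class containing a match after $t$ arrivals, or $0$ if there is none. Call a match at time $t$ *leading* if it is made in a class $c\ge h_{t-1}$. At most $\eta NC$ matches are not leading.

Let $L_t$ count the leading matches, so that $L_t\le Nh_t$. A leading match at time $t$ requires $d(t)\ge h_{t-1}$. This has conditional probability at most $(C+1-L_{t-1}/N)/C$. By induction,
$$\mathbb E\,L_t\le(C+1)N\Big(1-\big(1-\tfrac1{CN}\big)^t\Big).$$
Take $t=\lfloor\kappa CN\rfloor$. Let $N\to\infty$, and then $C\to\infty$ and $\eta\to0$. ∎

### B.2 Proof of Theorem 1

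We first show that (2) bounds $V$. We then compare the fixed routing with (2), one class at a time.

**Lemma 3.** The value of (2) is at least $V$.

*Proof.* Given a control, put
$$z_{c,d,j}=\int_0^1u_{c,d}\,f_{c,d}(x_c)\,\mathbf 1\{\lceil Nx_c\rceil=j\}\,ds.$$
Let $q_{c,d,j}=z_{c,d,j}/f_{c,d}(j/N)$, or $0$ if $a_{c,d}=0$.

The sum $\sum_dz_{c,d,j}$ is the distance that the monotone path $x_c$ travels inside an interval of length $1/N$. This gives the first constraint. Since $f_{c,d}$ is nondecreasing, $\sum_jq_{c,d,j}\le\int_0^1u_{c,d}$, which gives the second. The objective equals $J(u)$. ∎

**Lemma 4.** Let $q$ be feasible for (2), and put $Z_c=\sum_{d,j}q_{c,d,j}f_{c,d}(j/N)$. Under the constant control $u_{c,d}=\sum_jq_{c,d,j}$,
$$b_c-x_c(\kappa)\ge\big(1-e^{1-e^\kappa}\big)Z_c-\frac2N,\qquad b_c-x_c(D)\ge Z_c-\frac2N.$$

*Proof.* Drop the index $c$. Put $B=b+2/N$ and $r=B-Z>0$. Starting at $B$ and moving down, lay consecutive intervals of lengths $q_{d,j}f_d(j/N)$, in decreasing order of $j$. They fill $[r,B]$.

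The intervals of index at least $j$ have total length at most $(\lceil Nb\rceil-j+1)/N\le B-j/N$. So every point of an interval of index $j$ is at least $j/N$. Let $S_d$ be the union of the intervals of positive length that belong to $d$. Then
$$u_d\ge\int_{S_d}\frac{dy}{f_d(y)}.\tag{6}$$

The trajectory solves $\dot x=-G(x)$, where $G=\sum_du_df_d$. By (6), the time needed to cross all of $[r,B]$ is
$$\int_r^B\frac{dy}{G(y)}\le\sum_d\int_{S_d}\frac{dy}{u_df_d(y)}\le D.$$
Hence $x(D)\le r$, which is the second claim.

For the first claim, put $v=x-r$, so that $v(0)=Z-2/N$. It suffices to show $v(\kappa)\le Ze^{1-e^\kappa}$. We may assume $v(\kappa)>0$, so that $0<v\le Z$ on $[0,\kappa]$.

Each nonzero $f_d$ is increasing and concave, with $f_d(0)=0$. Hence $f_d(x)/f_d(y)\ge\min(1,x/y)$. By (6),
$$G(x)\ge\int_0^Z\min\Big(1,\frac{r+v}{r+y}\Big)dy\ge\int_0^Z\min\Big(1,\frac vy\Big)dy=v\Big(1+\ln\frac Zv\Big).$$
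Thus $\omega=1+\ln(Z/v)$ satisfies $\dot\omega\ge\omega$ and $\omega(0)\ge1$. So $\omega(\kappa)\ge e^\kappa$, as required. ∎

To prove Theorem 1, sum Lemma 4 over $c$ for an optimal $q$. Then apply Lemmas 2 and 3 and $\mathrm{OPT}_N/N\to V$. ∎

## C Chain instances

Write $\bar x=C^{-1}\sum_cx_c$. The *uniform control* is $u_{c,d}=\lambda_d/C$. The next lemma reduces all balanced policies to this one constant control.

**Lemma 5.** On a symmetric instance, let $y$ be the common trajectory of the classes under the uniform control. Every balanced policy satisfies
$$\limsup_{N\to\infty}\mathbb E\,M(\kappa T)/N\le C(1-y(\kappa)).$$

*Proof.* For the realized control, put $\zeta=\sup_{s\le\kappa}\max_c(x_c-\bar x)$. Since the policy is balanced, Lemma 2 gives $\mathbb E\,\zeta\to0$.

The function $w=\bar x+\zeta$ satisfies $w(0)\ge1$ and $\dot w\ge-C^{-1}\sum_d\lambda_df_d(w)$. The function $y$ satisfies both relations with equality. By comparison, $\bar x(\kappa)\ge y(\kappa)-\zeta$, and Lemma 2 completes the proof. ∎

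### C.1 Proof of Theorem 2

Take the chain instance with $(a_1,a_2)=(\eta,1/\eta)$, $(y_1,y_2)=(1/2,\eta)$ and $C=\lceil1/\eta\rceil$. By (4), $V\ge C(1-\eta)$. A primitive of $1/f_d$ is $a_d^{-1}\ln(e^{a_dx}-1)$. Hence, as $\eta\to0$,
$$\eta q_1=\ln(1+e^{\eta/2})\to\ln2,\qquad q_2=\eta\ln\frac{e^{1/(2\eta)}-1}{e-1}\to\frac12.$$

For a constant control, put $w_c=\eta u_{c,1}$ and $\sigma_c=u_{c,2}$. Their averages over $c$ are at most $\ln2+o(1)$ and $1/2+o(1)$, with equality for the uniform control. Since $f_1(x)\le\eta x$ and $f_2\le1$, we have $\dot x_c\ge-w_cx_c-\sigma_c$. Therefore
$$x_c(1)\ge U(w_c,\sigma_c),\qquad U(w,\sigma)=\Big(e^{-w}-\sigma\,\frac{1-e^{-w}}w\Big)_+,$$
where values at $w=0$ are defined by continuity.

For the uniform control, this bound tends to $U(\ln2,1/2)=\frac12-\frac1{4\ln2}$. Lemma 5 gives the first claim.

For the second claim we show that
$$U(w,\sigma)\ge\frac{2-w-2\sigma}e\qquad\text{for all }w,\sigma\ge0.\tag{7}$$
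Let $\sigma_0=w/(e^w-1)$. Then $\sigma_0+w/2=(w/2)\coth(w/2)\ge1$. So the right side of (7) is nonpositive for $\sigma\ge\sigma_0$, and (7) holds there. On $[0,\sigma_0]$ both sides are affine in $\sigma$, so it remains to check $\sigma=0$. That case is the tangent inequality $e^{-w}\ge(2-w)/e$.

Averaging (7) over $c$ gives $\bar x(1)\ge(1-\ln2)/e-o(1)$, uniformly over constant controls. Apply Lemma 2 and take $\eta$ small. ∎

### C.2 Proof of Theorem 3

Let $F=\sum_dq_df_d$. We bound the required horizon by an integral of $1/F$, and then choose two chains that make this integral large.

**Lemma 6.** Fix a chain instance and $z\in(0,1)$, and put $L=\int_z^1dx/F(x)$. If a $k$-phase policy has $\rho_\kappa\ge1-y_D$, then
$$k\kappa\ge\frac C{C+D-1}\Big(1-\frac{2y_D}z\Big)L.$$
The same holds for a balanced policy, with $k=1$.

*Proof.* By (4), the policy has $\limsup_N\mathbb E\,M(\kappa T)/(CN)\ge(1-y_D)^2>1-2y_D$. So some control with at most $k$ pieces has $\bar x(\kappa)\le2y_D$. For a $k$-phase policy, Lemma 2 shows that some realized control has this property. For a balanced policy, Lemma 5 shows that the uniform control has it.

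By Markov's inequality, at least $C(1-2y_D/z)$ classes satisfy $x_c(\kappa)\le z$. Call them *finished*.

Let $\tau_i$ be the length of piece $i$, and let $G_{c,i}=\sum_du_{c,d}f_d$ be the speed function of class $c$ on that piece. By (3),
$$\sum_cG_{c,i}\le(C+D-1)F.\tag{8}$$

Let $I_{c,i}$ be the part of $[z,1]$ that class $c$ crosses during piece $i$, and put $\ell_{c,i}=\int_{I_{c,i}}dx/F$. If this part has positive length, the Cauchy–Schwarz inequality gives
$$\ell_{c,i}^2\le\int_{I_{c,i}}\frac{dx}{G_{c,i}}\int_{I_{c,i}}\frac{G_{c,i}}{F^2}\,dx\le\tau_i\int_z^1\frac{G_{c,i}}{F^2}\,dx.$$
Otherwise $\ell_{c,i}=0$ and the final bound is trivial.

A finished class has $\sum_i\ell_{c,i}=L$, and so $\sum_i\ell_{c,i}^2\ge L^2/k$. Summing over $c$ and $i$ and using (8), we obtain
$$C\Big(1-\frac{2y_D}z\Big)\frac{L^2}k\le\kappa\,(C+D-1)\,L.\qquad∎$$

The inequality $1-e^{-t}\ge t/(1+t)$ gives $a_dq_d\le(1+a_dy_{d-1})\ln(y_{d-1}/y_d)$. Also $f_d(x)\le\min(a_dx,1)$. Substituting $x=e^{-v}$ and writing $\Phi(v)=e^vF(e^{-v})$, we get
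$$L=\int_0^{\ln(1/z)}\frac{dv}{\Phi(v)},\qquad\Phi(v)\le\sum_d(1+a_dy_{d-1})\ln\Big(\frac{y_{d-1}}{y_d}\Big)\min\Big(1,\frac{e^v}{a_d}\Big).\tag{9}$$

**Proof of (a).** Fix $D$ and let the integer $R$ tend to infinity. For $d\ge1$, take
$$y_d=e^{-R^d},\qquad a_d=\frac1{Ry_{d-1}},\qquad C=R,\qquad z=y_De^{\sqrt R}.$$

Consider $v\in[R^{d-1},R^d-\sqrt R]$. In (9), the terms of index at most $d$ sum to at most $(1+o(1))R^d$. Each later term is at most
$$2R^{D+1}y_de^v\le2R^{D+1}e^{-\sqrt R}=o(1).$$
The interval has length $(1-o(1))R^d$, so it contributes at least $1-o(1)$ to $L$.

These $D$ intervals are disjoint and lie in $[0,\ln(1/z)]$, so $L\ge D-o(1)$. By Lemma 6, $\rho_\kappa\ge1-y_D$ forces $k\kappa\ge D-o(1)$. Take $R$ large and $\gamma=y_D$. ∎

**Proof of (b).** We may assume $\ln\ln(1/\varepsilon)>7$, so that $D>1000$. Take
$$y_d=e^{-d},\qquad a_d=\frac{e^{d-1}}d,\qquad C=D^2,\qquad z=e^{-D/2}.$$
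Then $\varepsilon\le y_D$, and (9) becomes
$$\Phi(v)\le\sum_{d\ge1}\Big(1+\frac1d\Big)\min\big(1,de^{v-d+1}\big).$$

Put $r=v+2$ and $m=\lceil v+\ln r\rceil$, so that $m+2\le r+\ln r+1\le2r$. The first $m$ terms sum to at most $m+1+\ln m\le r+2\ln r+1$. The remaining terms sum to at most
$$e^{v-m}\sum_{i\ge0}(m+2+i)e^{-i}\le\frac{1.6(m+2)+1}r\le4.$$
Hence $\Phi(v)\le r+2\ln r+5$, and
$$L\ge\int_2^{D/2+2}\Big(\frac1r-\frac{2\ln r+5}{r^2}\Big)dr\ge\ln\frac D4-(1+\ln2)-\frac52\ge\ln D-6.$$

Finally, $C/(C+D-1)\ge1-1/D$ and $2y_D/z\le2/D$. Since $D>1000$ and $D+1>\ln(1/\varepsilon)$, Lemma 6 gives
$$k\kappa\ge(1-3/D)(\ln D-6)\ge\ln\ln(1/\varepsilon)-7.\qquad∎$$

## D Proof of Theorem 4

We use the following result of Feige [7]. Consider 3CNF formulas with $n$ variables and $m=5n/3$ clauses, where each clause has three distinct variables and each variable occurs in five clauses. For some rational $\gamma_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.

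We build an instance from such a formula, linearize its dynamics, and bound $V$ in the two cases.

**The instance.** Put $\delta=\gamma_0/150$, $\beta=\delta\gamma_0/12$ and $\eta=\beta/4$.

- Each of the $2n$ literals is an offline class of size 1.
- Each variable is an online class with rate $1/\eta$ and affinity $\eta$ to its two literals.
- Each clause is an online class with rate $\delta$ and affinity $1/\eta$ to its three literals.

All other affinities are zero.

**Linearization.** Fix a control. For a literal $\ell$ of variable $i$, put $w_\ell=\eta u_{\ell,i}$ and $\sigma_\ell=\sum_{j\ni\ell}u_{\ell,j}$, where $j$ ranges over clauses. Then $w_\ell+w_{\bar\ell}\le1$ and $\sigma_\ell\le5\delta$. Let $\tilde x_\ell$ solve
$$\dot{\tilde x}_\ell=-w_\ell\tilde x_\ell-\sigma_\ell,\qquad\tilde x_\ell(0)=1.$$

The true speed of class $\ell$ at level $x$ is at most $w_\ell x+\sigma_\ell$. Hence $x_\ell\ge\tilde x_\ell\ge e^{-1}-5\delta\ge1/4$ on $[0,1]$. For $x\in[1/4,1]$, the two speeds differ by at most $\eta/2+5\delta e^{-1/(4\eta)}\le\eta$. It follows that $0\le x_\ell(1)-\tilde x_\ell(1)\le\eta$.

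Let $W_\ell(s)=\int_s^1w_\ell$. Solving the linear equation gives $\tilde J-2n\eta\le J(u)\le\tilde J$, where
$$\tilde J=\sum_\ell\big(1-\tilde x_\ell(1)\big)=\sum_\ell\big(1-e^{-W_\ell(0)}\big)+\sum_j\sum_{\ell\in j}\int_0^1u_{\ell,j}(s)\,e^{-W_\ell(s)}\,ds.\tag{10}$$
So a clause gains most from a literal that has already received its variable traffic. Put $h(s)=(1/2-s)_+$ and
$$J^*=2n(1-e^{-1/2})+\delta m\int_0^1e^{-h(s)}ds\le n.$$

**Satisfiable formulas.** Fix a satisfying assignment. Send the traffic of each variable to its true literal until time $1/2$, and to its false literal afterwards. Send the traffic of each clause to one of its true literals. Every literal has $W_\ell(0)=1/2$, and every true literal has $W_\ell=h$. Hence $\tilde J=J^*$, and this two-piece control has
$$J(u)\ge J^*-\beta n/2.\tag{11}$$

**Formulas far from satisfiable.** Consider any control. Since $\tilde x_\ell>0$, increasing $w_\ell$ cannot decrease $\tilde J$. We may therefore assume $w_\ell+w_{\bar\ell}=1$, so that $W_\ell(s)+W_{\bar\ell}(s)=1-s$.

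Let $\Delta_i=|W_\ell(0)-1/2|$ for either literal $\ell$ of variable $i$. This variable contributes
$$2-2e^{-1/2}\cosh\Delta_i\le2(1-e^{-1/2})-\Delta_i^2/2$$
to the first sum on the right of (10). Moreover, $W_\ell(s)\ge\max(0,W_\ell(0)-s)\ge h(s)-\Delta_i$. Since $e^{-x}$ is decreasing and 1-Lipschitz on $\mathbb R_+$, this gives
$$e^{-W_\ell(s)}\le e^{-h(s)}+\Delta_i.$$

At each time $s$, define an assignment by making true, for each variable, a literal with the smaller value of $W_\ell(s)$. Every false literal has $W_\ell(s)\ge(1-s)/2\ge h(s)$. At least $\gamma_0m$ clauses contain only false literals. Therefore
$$\sum_j\max_{\ell\in j}e^{-W_\ell(s)}\le me^{-h(s)}-\gamma_0m\big(e^{-h(s)}-e^{-(1-s)/2}\big)+5\sum_i\Delta_i.$$

The difference in parentheses has integral $e^{-1/2}-1/2>1/10$ over $[0,1]$. Using $\sum_{\ell\in j}u_{\ell,j}\le\delta$ in (10), we get
$$\tilde J\le J^*-\frac{\delta\gamma_0m}{10}+\sum_i\Big(5\delta\Delta_i-\frac{\Delta_i^2}2\Big)\le J^*-\frac{\delta\gamma_0n}6+\frac{25\delta^2n}2=J^*-\beta n.$$
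Hence
$$V\le J^*-\beta n.\tag{12}$$

**End of the proof.** Take $\gamma=\beta/8$. Since $J^*\le n$, the bounds (11) and (12) show that a number in $[(1-\gamma)V,V]$ distinguishes the two cases. This proves the first claim.

For the second claim, note that $C=2n$, $\alpha=O(n)$ and $\bar a=O(1)$. If $c_0$ is large enough and $N\ge c_0C$, both error terms in (5), with $k=2$, are at most $\beta n/8$.

Suppose a polynomial-time policy achieves $(1-\gamma)\mathrm{OPT}_N$. Its expected matching size is at least $(J^*-3\beta n/4)N$ in the satisfiable case and at most $(J^*-7\beta n/8)N$ in the other case. A run can be simulated in polynomial time, and its outcome lies in $[0,2nN]$. By Hoeffding's inequality, the average of a constant number of runs distinguishes the two cases with probability at least $2/3$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
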